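# Never Teaching with the Worst of Three Arms: A Proof without Simulation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the cooperative three-armed bandit of Stone, Kaminka, Kraus, Rosenschein and Agmon, an informed teacher takes turns with a greedy learner that can reach only the two inferior arms. Their central theorem says that an optimal teacher never pulls the worst arm. Its proof builds a policy that simulates a counterfactual sequence of play. This article proves the theorem by a short induction that needs no auxiliary policy and no case analysis. The proof covers every finite horizon, every starting state, and independent payoffs from any fixed distributions with finite, distinct means. The learner may follow any fixed rule based on the counts and payoff totals of its two arms. We also show by example that the extension to more arms asserted by those authors fails with four arms.

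*Keywords:* ad hoc teamwork, multiagent systems, k-armed bandits, dynamic programming

## 1. Introduction

Picture two survey robots that take turns leaving a shared base. The older one can reach two sites, and it visits whichever has produced better results so far. The newer one knows the true value of both sites and can also reach a third that is better than either. It cannot talk to its partner, but its results are visible. It may therefore be worthwhile for the new robot to visit the better of the two shared sites, simply to correct its partner's impression. Could it ever be worthwhile to visit the worse one, so as to expose it as a poor choice?

Stone and Kraus [2] modeled this situation as a cooperative bandit, and Stone et al. [1, Theorem 3.1] proved that the answer is no. The difficulty is that one extra observation can alter all of the learner's later choices. Their proof, in Appendix B of [1], handles this by having the teacher reconstruct, from the payoffs it sees, what would have happened had it started with the worst arm.

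In this article we compare expected values and never reconstruct a sequence of play. The argument rests on one observation: sampling one arm and then the other has the same effect on the learner's records as sampling them in the opposite order.

Section 2 gives the model, the proof, two short consequences, and the four-arm example. Section 3 compares the argument with earlier work, and Section 4 concludes.

### 1.1. Problem Scope and Motivation

Our subject is Theorem 3.1 of [1], the main structural result of that article's bandit model. It is what reduces the teacher's decision to a choice between two actions, and the dynamic programming algorithm given there depends on it.

We prove it for the model of [1, Section 3.1], with the usual convention that pulls are independent. (A footnote in [1] comments informally on dependent payoffs, which lie outside that model and are not treated here.) No result of [1] is used. Beyond elementary probability, we need only the standard fact that backward induction computes the optimal value of a finite-horizon decision problem with finitely many actions [4].

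## 2. Teaching a Teammate: Comparing Two Orders of Sampling

### 2.1. Formalism

There are three arms, $\mathrm{Arm}_*$, $\mathrm{Arm}_1$ and $\mathrm{Arm}_2$. Each pull of $\mathrm{Arm}_i$ yields an independent copy of a random variable $X_i$ with finite mean $\mu_i$, where
$$\mu_*>\mu_1>\mu_2 .$$
In each round the teacher pulls any arm, and then the learner pulls $\mathrm{Arm}_1$ or $\mathrm{Arm}_2$. Both agents see every outcome. The teacher knows the distributions, the learner's rule, and the number $r$ of rounds left. It seeks to maximize the expected total payoff of the two agents.

The *state* is $s=(n_1,m_1,n_2,m_2)$, where $n_i$ counts the past pulls of $\mathrm{Arm}_i$ and $m_i$ is the sum of their payoffs. In state $s$ the learner pulls $\mathrm{Arm}_1$ with probability $q(s)$, and $\mathrm{Arm}_2$ otherwise.

The greedy learner of [1] prefers an untried arm, choosing randomly if both are untried, and otherwise prefers the larger average $\bar x_i=m_i/n_i$. With any state-based rule for ties, this is one choice of $q$. We allow $q$ to be any measurable function of the state with values in $[0,1]$.

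Let $Q_r(s,i)$ be the largest expected total payoff over $r$ rounds from state $s$, given that the teacher begins with $\mathrm{Arm}_i$.

**Losses.** We measure each teacher pull against $\mu_*$ and each learner pull against $\mu_1$. Writing $c=\mu_*-\mu_1>0$ and $d=\mu_1-\mu_2>0$, the losses are as follows.

| | $\mathrm{Arm}_*$ | $\mathrm{Arm}_1$ | $\mathrm{Arm}_2$ |
|---|---|---|---|
| Teacher | $0$ | $c$ | $c+d$ |
| Learner | – | $0$ | $d$ |

Each arm is chosen before its payoff is drawn. Hence the expected payoff of any policy is $r(\mu_*+\mu_1)$ minus its expected total loss.

For a bounded measurable function $f$ of the state, define
$$
\begin{aligned}
(Af)(s)&=\mathbb E\,f(n_1+1,\;m_1+X_1,\;n_2,\;m_2),\\
(Bf)(s)&=d+\mathbb E\,f(n_1,\;m_1,\;n_2+1,\;m_2+X_2).
\end{aligned}
$$
Thus $A$ samples $\mathrm{Arm}_1$, while $B$ samples $\mathrm{Arm}_2$ and charges $d$.

Let $T_r(s)$ be the least expected loss when $r$ rounds are left and the teacher is about to move. Let $L_r(s)$ be the least expected remaining loss when the teacher has just moved in the first of those $r$ rounds, so that the learner is next. Backward induction gives $T_0=0$ and, for $r\ge1$,
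$$L_r=q\cdot AT_{r-1}+(1-q)\cdot BT_{r-1},\tag{1}$$
$$T_r=\min\{\,L_r,\;\;c+AL_r,\;\;c+BL_r\,\}.\tag{2}$$
All these functions are bounded and measurable, and all equations and inequalities between functions are meant state by state. The three entries in (2) belong to $\mathrm{Arm}_*$, $\mathrm{Arm}_1$ and $\mathrm{Arm}_2$, in that order. Subtracting an entry from $r(\mu_*+\mu_1)$ gives the corresponding $Q_r(s,i)$.

### 2.2. Three Arms with Arbitrary Distributions

#### 2.2.1. The worst arm is always a mistake

We use three elementary facts.

* **(F1)** *If $f\le g$, then $Af\le Ag$ and $Bf\le Bg$.* This is monotonicity of expectation.

* **(F2)** *$ABf=BAf$.* By Fubini's theorem, both sides equal $d+\mathbb E f(n_1+1,m_1+X_1,n_2+1,m_2+X_2)$, with $X_1$ and $X_2$ independent.

* **(F3)** *$T_{r-1}\le L_r$ for $r\ge1$.* The recursion (1)–(2) preserves order and is the same in every round, and $T_0=0\le T_1$. So $T_r$ and $L_r$ are nondecreasing in $r$. For $r\ge2$ this gives $T_{r-1}\le L_{r-1}\le L_r$, and for $r=1$ we have $T_0=0\le L_1$.

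**Theorem 2.1.** *In the three-armed model of Section 2.1, for every state $s$ and every $r\ge1$,*
$$Q_r(s,2)\;\le\;Q_r(s,*)-(\mu_*-\mu_1).$$
*In particular, $\mathrm{Arm}_2$ is never an optimal action for the teacher.*

**Proof.** We show by induction on $r$ that $AT_r\le BT_r$, and obtain the theorem along the way.

*Base case:* $AT_0=0\le d=BT_0$.

*Inductive step:* Let $r\ge1$ and suppose that $AT_{r-1}\le BT_{r-1}$. By (1), $L_r$ lies between these two functions. Together with (F3) and (F1), this gives
$$AT_{r-1}\;\le\;L_r\;\le\;BT_{r-1}\;\le\;BL_r.\tag{3}$$
So the third entry in (2) exceeds the first by at least $c$. This is the theorem for $r$ rounds.

Every entry in (2) is at least $AT_{r-1}$: the first and third by (3), and the second by (F3) and (F1). Also $T_r\le L_r\le BT_{r-1}$. Hence
$$AT_{r-1}\;\le\;T_r\;\le\;BT_{r-1}.$$
Applying $A$ to the right-hand inequality and $B$ to the left-hand one, and using (F2), we get
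$$AT_r\;\le\;ABT_{r-1}\;=\;BAT_{r-1}\;\le\;BT_r .\qquad\square$$

In words, an optimally played round is no better than a free pull of $\mathrm{Arm}_1$ alone, and no worse than a pull of $\mathrm{Arm}_2$ alone at cost $d$. Because those two pulls can be made in either order, the comparison between them survives the addition of a round.

The margin $\mu_*-\mu_1$ cannot be increased. Take the greedy learner with $r=1$, $n_2=0$ and $n_1>0$, and let $\bar x_1$ exceed every possible payoff of $\mathrm{Arm}_2$. Then $Q_1(s,*)=\mu_*+\mu_2$ and $Q_1(s,2)=\mu_2+\mu_1$.

#### 2.2.2. A learner that already prefers Arm₁ needs no lesson

The same notation gives a quick proof of Theorem 3.2 of [1].

**Corollary 2.2.** *In the model of Section 2.1, if $q(s)=1$, then $\mathrm{Arm}_*$ is the teacher's only optimal action in state $s$, for every $r\ge1$. For the greedy learner this applies whenever $\bar x_1>\bar x_2$.*

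**Proof.** By (1), (F3) and (F1), $L_r(s)=AT_{r-1}(s)\le AL_r(s)$. So the second entry in (2) exceeds the first by at least $c$. Theorem 2.1 excludes the third. $\square$

#### 2.2.3. Discounting does not change the answer

**Corollary 2.3.** *Suppose that both payoffs in the $k$th remaining round are weighted by $\gamma^{k-1}$, where $0<\gamma<1$. Then Theorem 2.1 holds for every finite horizon and for the infinite horizon.*

**Proof.** The only change to the recursion is that $U=\gamma T_{r-1}$ replaces $T_{r-1}$ in (1). Fact (F3) holds as before, so $U\le T_{r-1}\le L_r$. The hypothesis $AT_{r-1}\le BT_{r-1}$ gives
$$AU=\gamma AT_{r-1}\le\gamma BT_{r-1}=BU-(1-\gamma)d\le BU .$$
These are the only two properties of $T_{r-1}$ used in the inductive step, so that step goes through with $U$ in its place.

The loss in a round lies in $[0,c+2d]$. Therefore $L_r$ converges uniformly to its infinite-horizon counterpart, and the inequality $L_r\le BL_r$ passes to the limit. $\square$

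### 2.3. With Four Arms, the Worst Can Be the Right Choice

Section 3.5.2 of [1] asserts that the theorem extends to a greedy learner with arms $\mathrm{Arm}_1,\dots,\mathrm{Arm}_z$ of decreasing means, so that the teacher should never pull $\mathrm{Arm}_z$. Our induction does not extend, because its lower bound $AT_{r-1}\le T_r$ is available only for the learner's best arm. In fact, the assertion is false. The worst arm can occupy the learner for a while, keeping it away from a middle arm on which it would become stuck.

**Theorem 2.4.** *There is an instance with four binary arms, three of them available to a greedy learner, and $r=4$, in which every optimal teacher policy begins with the arm of lowest mean.*

**Proof.** Let $\mathrm{Arm}_i$ pay 1 with probability $p_i$ and 0 otherwise, with the following parameters and starting records. In this proof the loss of a pull is $1-p_i$, in units of $10^{-4}$. Maximizing expected payoff is again the same as minimizing expected loss.

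| | $\mathrm{Arm}_*$ | $\mathrm{Arm}_1$ | $\mathrm{Arm}_2$ | $\mathrm{Arm}_3$ |
|---|---|---|---|---|
| $p_i$ | $1$ | $.9999$ | $.9991$ | $.999$ |
| Loss per pull | $0$ | $1$ | $9$ | $10$ |
| $m_i/n_i$ | – | $0/3$ | $1/3$ | $8/25$ |

Let $E$ be the event that all eight remaining pulls pay 1. Under any policy, $\Pr(E)\ge1-8(.001)=.992$.

*Starting with $\mathrm{Arm}_3$.* Let the teacher pull $\mathrm{Arm}_3,\mathrm{Arm}_1,\mathrm{Arm}_1,\mathrm{Arm}_*$ in that order. On $E$, play proceeds as follows, where the averages are those seen by the learner when it chooses.

| Round | Teacher | $\bar x_1$ | $\bar x_2$ | $\bar x_3$ | Learner |
|---|---|---|---|---|---|
| 1 | $\mathrm{Arm}_3$ | $0/3$ | $1/3$ | $9/26$ | $\mathrm{Arm}_3$ |
| 2 | $\mathrm{Arm}_1$ | $1/4$ | $1/3$ | $10/27$ | $\mathrm{Arm}_3$ |
| 3 | $\mathrm{Arm}_1$ | $2/5$ | $1/3$ | $11/28$ | $\mathrm{Arm}_1$ |
| 4 | $\mathrm{Arm}_*$ | $3/6$ | $1/3$ | $11/28$ | $\mathrm{Arm}_1$ |

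The loss is $3\cdot10+4\cdot1=34$ on $E$, and it never exceeds $80$. Its expectation is therefore at most $34+.008\cdot80<35$.

*Starting with any other arm.* We claim that on $E$ the learner pulls $\mathrm{Arm}_2$ in every round. Suppose that it has done so before round $k$. When it chooses in round $k$, there have been at least $k-1$ new pulls of $\mathrm{Arm}_2$, at most $k$ of $\mathrm{Arm}_1$, and at most $k-1$ of $\mathrm{Arm}_3$. Therefore
$$\bar x_2\ge\frac{k}{k+2},\qquad \bar x_1\le\frac{k}{k+3},\qquad \bar x_3\le\frac{k+7}{k+24}.$$
The first fraction strictly exceeds the second. It also strictly exceeds the third, since $15k>14$. This proves the claim. The expected loss is thus at least $.992\cdot4\cdot9>35$. $\square$

The starting records here are very improbable, but the assertion in [1] places no restriction on the state. The sketch given there merges $\mathrm{Arm}_1,\dots,\mathrm{Arm}_{z-1}$ into one arm, whose sequence of draws is taken to be unaffected by $\mathrm{Arm}_z$. In the example, pulling $\mathrm{Arm}_3$ changes that sequence, because it lets the teacher sample $\mathrm{Arm}_1$ twice before the learner can sample $\mathrm{Arm}_2$.

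### 2.4. Summary of Results

**Three arms, any fixed state-based learner:**

* $\mathrm{Arm}_2$ is worse for the teacher than $\mathrm{Arm}_*$ by at least $\mu_*-\mu_1$, with or without per-round discounting.
* In the undiscounted game, if the learner is certain to choose $\mathrm{Arm}_1$, the teacher should choose $\mathrm{Arm}_*$.

**Four arms, greedy learner:**

* The worst arm can be the teacher's unique optimal action.

## 3. Related Work

### 3.1. Teaching in Ad Hoc Teams

The model and the three-arm theorem are due to Stone and Kraus [2] and Stone et al. [1]. The simplest earlier proof known to us is the one in Appendix B of [1]. It is also an induction on $r$, but its inductive step must do considerably more:

1. It treats each arm's payoffs as a queue and defines a teacher policy that simulates the play following a pull of $\mathrm{Arm}_2$.
2. It tracks the length and parity of the simulated sequence.
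3. It separates the cases in which the real and simulated sequences do and do not synchronize, using a further induction in the second case.

All of these are absent from our proof. The queues in [1] express the same independence of sampling order as our (F2), and the margin $\mu_*-\mu_1$ is implicit in the estimates there. What is new, to our knowledge, is the inductive hypothesis $AT_r\le BT_r$ with its short derivation, and the example in Theorem 2.4.

Barrett and Stone [3] treat discounted infinite-horizon rewards. As reported in [1, Section 5], they verified that the three-arm theorem persists in that setting. We therefore offer Corollary 2.3 as another proof, and claim no priority for its conclusion.

### 3.2. Structural Results in Dynamic Programming

Our general methods are standard. Proving an inequality for a value function by showing that each step of the recursion preserves it is a technique surveyed by Koole [5]. Exchanging the order of two pulls is a classical device in bandit theory, used for example by Varaiya, Walrand and Buyukkoc [6]. Measuring performance by gaps between means is the usual regret decomposition [7]. We borrow these ideas, but no theorem from those works.

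## 4. Summary and Discussion

In the three-armed cooperative bandit with independent payoffs, an optimal teacher never pulls the worst arm. We derived this from three elementary facts: sampling preserves inequalities, samples of different arms commute, and an extra learner turn cannot reduce the loss. The learner's greediness plays no role. It matters only that the learner follows a fixed rule based on the current records of its two arms.

The restriction to two learner arms cannot be dropped in general. With a third, the teacher can profit from sending its partner to the worst arm while it prepares a lesson about the best. A natural next question is which conditions on the payoff distributions rule out such diversions when there are many arms.
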